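# One Resolvent Can Move Schöning's Random Walk Between Linear and Worst-Case Runtime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding implied clauses to a formula changes the runtime of stochastic local search (SLS). Lorenz and Wörz studied the hardness distribution that arises when such clauses are drawn at random from a pool. We determine how large the effect of a single resolvent can be for Schöning's random walk on formulas with at most three literals per clause.

We construct satisfiable formulas in $N$ variables that the walk solves in $O(N)$ expected flips. After one binary resolvent is added, it needs $2^N/\mathrm{poly}(N)$ expected flips without restarts and $(4/3)^N/\mathrm{poly}(N)$ expected steps under every restart strategy. Both bounds match the general upper bounds up to polynomial factors. The opposite jump also occurs. More generally, for any fixed number of resolvents, we can prescribe which of their subsets give linear runtime and which give worst-case runtime.

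As a consequence, for a pool of resolvents given with the formula, it is NP-hard to approximate the minimum, the maximum, or the mean of the hardness distribution within a factor of $2^{(1-\delta)N}$, for every fixed $\delta\in(0,1)$.

## 1 Introduction

A propositional formula has many logically equivalent formulations, and a SAT solver need not perform equally well on all of them. For SLS solvers, the reason is that the falsified clauses determine the next move. An implied clause leaves the solutions unchanged but alters the walk that searches for them.

We study this effect for Schöning's random walk algorithm SRWA [Pap91, Sch02]. The algorithm starts from a uniformly random assignment. It repeatedly picks a uniformly random falsified clause and flips a uniformly random variable of that clause. The *hardness* $H(G)$ of a formula $G$ is the expected number of flips without restarts. We write $H_{\rm res}(G)$ for the infimum of the expected cost over all restart strategies.

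Every satisfiable 3-CNF formula $G$ in $N$ variables satisfies
$$H(G)\le 2^{N+2}\qquad\text{and}\qquad H_{\rm res}(G)\le (4/3)^N\,\mathrm{poly}(N); \tag{1}$$
see [MU17, Section 7.1.2] and [Sch02].

### 1.1 Studying the Effect of Implied Clauses

The algorithm Alfa of Lorenz and Wörz [LW22] adds a random set $L$ of implied clauses to a formula $F$ and runs an SLS solver on $F\cup L$. In their theoretical model, the solver is SRWA. The set $L$ contains each clause of a *pool* $\mathbb L$ independently with probability $p$, called the *chance value*. The pool may be any set of implied clauses of equal width.

In their experiments, Johnson SB distributions fit the hardness well. They interpret the left endpoint of the distribution as a hardness that no choice of clauses can remove, and they suggest estimating the parameters to schedule restarts. Their earlier work [LW20] asks for a selection heuristic that avoids harmful clauses.

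This raises three questions. How much can one resolvent help or harm? How do the effects of several resolvents combine? Can the hardness distribution be predicted from the formula and the pool?

### 1.2 Our Results

#### 1.2.1 Prescribing the Hardness

Our main result, Theorem 5, turns a constant-depth circuit with $m$ inputs into a 3-CNF formula $F$ and a pool of $m$ binary resolvents. The circuit decides for which subsets $L$ of the pool $F\cup L$ is easy.

For fixed $m$, every pattern is possible (Corollary 9). The easy subsets have hardness $\Theta(N)$, and all other subsets attain both bounds in (1) up to polynomial factors. For $m=1$, a single resolvent moves the runtime from one extreme to the other, in either direction. For the parity function, each further resolvent switches between the extremes. Hence no rating of individual clauses can tell, in general, whether adding a clause will help.

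#### 1.2.2 Consequences for the Hardness Distribution

The typical hardness can alternate between the two extremes any prescribed number of times as $p$ increases (Corollary 10). For a pool given as part of the input, the endpoints and the mean of the hardness distribution are NP-hard to approximate within $2^{(1-\delta)N}$ (Corollary 11).

All results concern SRWA and allow clauses of width one, two, and three. The distributional results use the theoretical model of [LW22], with a pool of our choice. We make no claim about probSAT, or about sampling from the entire width-4 resolution closure as in the experiments of [LW22]. The constants in the main construction are very large.

### 1.3 Previous Work on Implied Clauses and Random Walks

Cha and Iwama [CI96] and Anbulagan et al. [APSS05] examined the addition of resolvents experimentally. Lorenz and Wörz [LW20] observed that the runtime of probSAT grows exponentially with the number of added clauses that have few correct literals.

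The closest theoretical work known to us is by Wei and Selman [WS02]. They analyzed random walks on chain formulas and accelerated them by adding constraints that make long-range dependencies explicit. We know of no earlier tight bound on the effect of a single resolvent, and of no result that prescribes the effects of all subsets of a pool.

Exponential lower bounds for random walks are known on constructed formulas [Hir00] and on random formulas [CHH17]. Gao, He, and Jiang [GHJ26] recently proved lower bounds for bounded-occurrence formulas, also using a product potential. They further separated the walk exponentially from the Moser–Tardos algorithm. Our separations concern one algorithm on two formulas that differ in one clause.

Lorenz [Lor19] showed that deciding the usefulness of restarts is NP-hard when the input describes a runtime distribution. In Corollary 11, the input is the formula with its pool.

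Our proof uses three known ideas. The exponential potential of the Hamming distance underlies Schöning's analysis. Computing with well-separated reaction rates is familiar from stochastic reaction networks [SCWB08]. The correction term in Section 4.4 is an instance of the perturbed test function method [Kus84].

### 1.4 Outline of This Paper

Section 2 provides notation and two drift lemmas. Section 3 gives a small example of a harmful resolvent. Section 4 proves the main theorem, and Section 5 derives its consequences.

## 2 Preliminaries

### 2.1 Basic Notation

Formulas are sets of clauses, so no clause is repeated. A 3-CNF formula has at most three literals per clause. The *resolvent* of $A\lor y$ and $B\lor\bar y$ is $A\lor B$. We identify a variable with its current value in $\{0,1\}$ and write $[\,\cdot\,]$ for the indicator of a condition.

A *restart* draws a new uniformly random assignment. A restart strategy may depend on the formula and on the whole history of the search. Its *cost* is the number of flips plus the number of assignments drawn.

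A *circuit* is an acyclic network of inputs $a_1,\dots,a_m$ and NOR gates. Each gate has a nonempty set of predecessors and has value 1 exactly if all of them have value 0. We write $z'\to z$ if $z'$ is a predecessor of $z$. The *level* of a node is the length of a longest path to it from an input. The output gate $o$ has the maximal level $\Delta$, called the *depth*. The *size* $s$ is the number of nodes plus the number of wires.

### 2.2 A Short Primer on Drift

**Definition 1.** Let $\alpha[x]$ be the assignment $\alpha$ with $x$ flipped. The *drift* of a function $f$ on a formula $G$ is
$$\mathcal Df(\alpha)=\sum_{C\in G \text{ falsified by }\alpha}\ \frac1{|C|}\sum_{x\in \mathrm{Vars}(C)}\big(f(\alpha[x])-f(\alpha)\big).$$
The summand of $C$ is its *contribution*. The *rate* of a variable is the sum of $1/|C|$ over the falsified clauses $C$ containing it.

Dividing $\mathcal Df$ by the number of falsified clauses gives the expected change of $f$ in one step. Dividing a rate by the same number gives the probability of that flip. If $f$ and $g$ depend on disjoint sets of variables, we have the *product rule* $\mathcal D(fg)=f\,\mathcal Dg+g\,\mathcal Df$.

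**Lemma 2.** *Mark some of the possible flips at each assignment, and let $\rho$ be their total rate. If $\mathcal D\Phi\le-\rho$ everywhere, then from every initial assignment the expected number of marked flips is at most $\max\Phi-\min\Phi$.*

*Proof.* The sum of $\Phi$ and the number of marked flips so far is a supermartingale. Take expectations after $T$ steps and let $T\to\infty$. ∎

**Lemma 3.** *Let $d$ count the true variables in a set of $n$ variables of a satisfiable formula $G$, and suppose that $d=0$ in every solution. Let $1\le d^*<n$, $\lambda>1$, and $A>0$. Let $U\ge0$ be defined on the assignments with $d\le d^*+1$. Suppose that $U\ge1$ at every solution, and that*
$$\mathcal DU\le0\quad\text{and}\quad U\le A\lambda^{-d}\qquad\text{whenever } d\le d^*.$$
*Put $\rho_1=A\big(\frac{1+1/\lambda}{2}\big)^n$ and $\rho_2=A\lambda^{-d^*}$. Then $H_{\rm res}(G)\ge 1/(8\max\{\rho_1,\rho_2\})$. If $\rho_1\le1/4$, then also $H(G)\ge1/(8\rho_2)$.*

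*Proof.* An *attempt* begins when an assignment with $d\le d^*$ is drawn, or when a flip lowers $d$ from $d^*+1$ to $d^*$. It ends at a solution, at a restart, or when $d$ exceeds $d^*$. Solutions are found only during attempts.

During an attempt, $U$ is a nonnegative supermartingale. The success probability of the attempt is therefore at most the initial value of $U$. Hence a draw begins a successful attempt with probability at most $\rho_1$, and a flip does so with probability at most $\rho_2$.

Under any restart strategy, the probability of success at cost at most $T$ is thus at most $T\max\{\rho_1,\rho_2\}$. Without restarts, the probability of success within $T$ flips is at most $\rho_1+T\rho_2$. Finally, if an integer-valued time $\tau$ satisfies $\mathbb P[\tau\le T]\le\frac14+T\rho$ for $T=\lfloor1/(4\rho)\rfloor$, then $\mathbb E[\tau]\ge(T+1)/2\ge1/(8\rho)$. ∎

## 3 A Small Example of a Harmful Resolvent

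Three auxiliary variables already suffice for an exponential slowdown, although with a small base.

**Example 4.** Let $X$ be a set of $n$ variables, of which $d$ are true. Let $F$ consist of the clauses
$$(\bar x\lor u),\quad(\bar u\lor y),\quad(\bar y),\quad(\bar y\lor b),\quad(\bar b),\quad(\bar b\lor x\lor x')$$
for all distinct $x,x'\in X$. Its only solution is the all-zero assignment. Let $C=(\bar u\lor b)$ be the resolvent of the second and the fourth clause. We claim that
$$H(F)\le36n+132\qquad\text{and}\qquad H(F\cup\{C\})=\Omega(1.02^n).$$

Put $\Phi=12d+10u+9y+25b$ and $U=1.02^{-d}\,0.98^u\,0.99^y\,0.965^b$. Falsified clauses contribute as follows.

| Clause | Contribution to $\mathcal D\Phi$ | Upper bound on the contribution to $\mathcal DU/U$ |
|---|---|---|
| $\bar x\lor u$ | $-1$ | $0$ |
| $\bar u\lor y$ | $-1/2$ | $0.0053$ |
| $\bar y$ | $-9$ | $0.0102$ |
| $\bar y\lor b$ | $8$ | $-0.0124$ |
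| $\bar b$ | $-25$ | $0.0363$ |
| $\bar b\lor x\lor x'$ | $-1/3$ | $-0.0009$ |
| $C$ | not in $F$ | $-0.0072$ |

Whenever $(\bar y\lor b)$ is falsified, so is $(\bar y)$. On $F$, the drift of $3\Phi$ is therefore at most minus the number of falsified clauses. Lemma 2, with all flips marked, gives the first claim.

Now consider $F\cup\{C\}$ with $d\le n-12$. If $b=0$, then $C$ offsets $(\bar u\lor y)$, and $(\bar y\lor b)$ offsets $(\bar y)$. If $b=1$, at least $\binom{12}2=66$ ternary clauses are falsified, and they offset all positive contributions. Thus $\mathcal DU\le0$, and Lemma 3 gives the second claim.

## 4 Prescribing the Hardness of Every Extension

We identify a subset $L$ of a pool $\{C_1,\dots,C_m\}$ with the circuit input whose $i$-th bit is $[C_i\in L]$.

**Theorem 5 (Main Theorem).** *There is a constant $n_0$ and, for every $\Delta$, a polynomial $P$ with the following property. Given a circuit of depth $\Delta$ and size $s$ with $m$ inputs, and an integer $n\ge n_0$, one can construct in time polynomial in $n$ and $s$:*

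- *a satisfiable 3-CNF formula $F$ in $N$ variables, where $n\le N\le n+\log_2n+P(s)$;*
- *a pool $\mathbb L$ of $m$ binary clauses outside $F$, each a resolvent of two binary clauses of $F$.*

*For every $L\subseteq\mathbb L$, the following holds.*

*(a) If the circuit accepts $L$, then SRWA solves $F\cup L$ in at most $P(s)\,n$ expected flips from every initial assignment.*

*(b) If the circuit rejects $L$, then $H(F\cup L)\ge2^n/n^6$ and $H_{\rm res}(F\cup L)\ge(4/3)^n/n^4$.*

### 4.1 Proof Overview

The formula has $n$ *data variables*, all false in every solution. We call switching one of them on a *birth* and switching one off a *cancellation*. The formula has three parts, whose intended roles are as follows.

- The **engine** moves away from the solutions in almost two thirds of its steps, as in the worst case of Schöning's analysis. Occasionally it climbs to the top of a ladder of logarithmic height. There it leaves the data alone and switches on a variable $u$ many times.
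- The **controller** is driven by $u$. It detects which resolvents are present and evaluates the circuit with a small error.
- The **outputs** turn acceptance into cancellations and rejection into births.

If the circuit accepts, the cancellations outweigh the births caused by the engine. If it rejects, a visit to the top of the ladder brings no advantage, and the bias of the engine survives up to a polynomial loss.

Any clause that reads a variable may also flip it, so the controller continually damages its own computation. We handle this by proving drift inequalities that hold in every state of the controller.

### 4.2 Design of the Formula

**Parameters.** For $0\le t\le\Delta$, put
$$\theta=\frac1{1200s^2},\qquad\varepsilon_t=\theta^{3^{\Delta-t}},\qquad\sigma_0=1,\qquad\sigma_{t+1}=\sigma_t\varepsilon_t^2.$$
Further, let
$$\sigma=\sigma_{\Delta+1},\qquad K=\frac{10}{\theta\sigma},\qquad\eta=\frac{\sigma}{450K},\qquad\nu=\frac{\eta}{4s},\qquad r=\Big\lceil\tfrac23\log_2n\Big\rceil.$$
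Let $\ell$ be the least integer with $\nu(3/2)^{\ell-1}\ge2r+1$. For fixed $\Delta$, the numbers $1/\sigma$, $K$, and $1/\nu$ are polynomially bounded in $s$.

**The engine.** Let $X$ be the set of data variables. We add variables $g_1,\dots,g_r$, variables $h_t,h_t'$ for $1\le t\le\ell$, and the variable $u$. The engine consists of these clauses.

| Name | Clauses | Range |
|---|---|---|
| root | $(\bar x\lor g_1\lor x')$, $(\bar x\lor g_1)$ | distinct $x,x'\in X$ |
| ladder | $(\bar g_i\lor g_{i+1}\lor x)$, $(\bar g_i\lor g_{i+1})$ | $i<r$, $x\in X$ |
| top | $(\bar g_r\lor h_1\lor h_1')$ | |
| doubling | $(\bar h\lor h_{t+1}\lor h'_{t+1})$ | $t<\ell$, $h\in\{h_t,h_t'\}$ |
| feed | $(\bar h\lor u)$ | $h\in\{h_\ell,h_\ell'\}$ |

**The outputs.** With new variables $b,c,c'$, we add the clauses
$$(\bar b),\qquad(\bar c),\qquad(\bar c'),\qquad(\bar b\lor x),\qquad(\bar c\lor\bar x\lor c')\qquad\text{for all }x\in X.$$

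**The controller.** Each node of the circuit becomes a variable, called a *register*. We first list weighted *rules*, which are not themselves clauses of $F$.

| Owner | Rule $R$ | Weight $\omega_R$ |
|---|---|---|
| input $a_i$ | $(\bar a_i)$ | $1$ |
| input $a_i$ | $(a_i)$ | $\varepsilon_0$ |
| gate $z$ of level $t$ | $(\bar z'\lor\bar z)$ for each $z'\to z$ | $\sigma_t$ |
| gate $z$ of level $t$ | $(z)$ | $\sigma_t\varepsilon_t$ |
| none | $R_b=(o\lor b)$ and $R_c=(\bar o\lor c)$ | $\sigma$ |

There are $s+m+2\le2s$ rules. For each rule, define the integer
$$K_R=\frac{6K}{(|R|+1)\,\omega_R}\ \ge\ 2K.$$
We introduce a *valve* variable $y_R$ for each rule, and *dummy* variables $q_1,\dots,q_{3K/\sigma}$ shared by all rules (omitting any that remain unused). For each rule $R$, we add the clauses
$$(\bar u\lor y_R),\qquad(\bar y_R\lor R),\qquad(\bar y_R\lor q_i),\quad(\bar y_R\lor\bar q_i)\quad\text{for }1\le i\le K_R.$$
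If $y_R=1$, exactly $K_R$ of its dummy clauses are falsified, whatever the values of the dummies. This completes $F$.

**The pool.** Put $C_i=(\bar u\lor a_i)$. This clause is not in $F$. It is the resolvent of $(\bar u\lor y_R)$ and $(\bar y_R\lor a_i)$ for the rule $R=(a_i)$.

**The solutions.** Call all variables other than registers and dummies *essential*. Every clause contains a negated essential variable, so setting these variables to 0 gives a solution.

Conversely, the dummy clauses force all valves to be 0, and hence $u=0$. The engine clauses then force all $h$-variables, ladder variables, and data variables to be 0. The unit clauses force $b=c=c'=0$. The solutions are therefore exactly the assignments in which all essential variables are false.

### 4.3 Glossary of Notation

From now on, $L$ is fixed, and all drifts refer to $F\cup L$.

| Symbol | Meaning |
|---|---|
| $d$ and $\bar d=n-d$ | numbers of true and false data variables |
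| $j$ | largest index with $g_1=\dots=g_j=1$, where $0\le j\le r$ |
| $Y=\sum_Ry_R$ | number of true valves |
| $\beta=b\,\bar d/2$ | rate of births caused by the outputs |
| $\kappa=c(1-c')\,d/3$ | rate of cancellations caused by the outputs |
| $\Gamma_b=(1-o)\,y_{R_b}/3$ | rate at which $b$ is switched on if it is off |
| $\Gamma_c=o\,y_{R_c}/3$ | rate at which $c$ is switched on if it is off |
| $(\Gamma^+,\Gamma^-)$ | $(\Gamma_c,\Gamma_b)$ if $L$ is accepted, and $(\Gamma_b,\Gamma_c)$ otherwise |
| $e_z$ | indicator that register $z$ differs from its *correct value*, the value of node $z$ on input $L$ |

### 4.4 Analysis of the Controller

We first show that the correct signal $\Gamma^+$ dominates the wrong signal $\Gamma^-$, up to the drift of a bounded function.

**Proposition 6.** *There is a function $\psi$ of the registers and valves with $|\psi|\le1/2$ such that, at every assignment,*
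$$\mathcal D\psi+5\Gamma^--\tfrac1{30}\Gamma^+\le-\eta\,(u+Y).$$

*Proof.* **Step 1: Errors of single registers.** For a rule $R$ and a register $z$, define a function $\iota_{R,z}$ of the registers as follows.

- If $z$ owns $R$, let $\iota_{R,z}=[R\text{ is false}]\,(1-2e_z)$.
- If $z$ occurs in $R$ without owning it, let $\iota_{R,z}=1$.
- Otherwise, let $\iota_{R,z}=0$.

The clause $(\bar y_R\lor R)$ contributes at most $y_R\,\iota_{R,z}/(|R|+1)$ to $\mathcal De_z$. A clause $C_i\in L$ contributes $-u\,e_{a_i}/2$ to $\mathcal De_{a_i}$. No other clauses contain registers. Put
$$J_z=\sum_R\omega_R\,\iota_{R,z}-3K\,e_z\,[z=a_i\text{ for some }C_i\in L].$$

We claim that for each register $z$ of level $t$ there is a number $\pi_z\ge\sigma_t\varepsilon_t$ with
$$\frac{J_z}{\pi_z}\le-e_z+\frac1{\varepsilon_t}\sum_{z'\to z}e_{z'}+2s\varepsilon_t. \tag{2}$$
At most $s$ rules contain $z$ without being owned by it, and each has weight at most $\sigma_t\varepsilon_t^2$. We distinguish four cases.

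1. *The register is an input with correct value 0.* Then $J_z\le-e_z+\varepsilon_0+s\varepsilon_0^2$. Take $\pi_z=1$.

2. *The register is an input with correct value 1.* Then $J_z\le-3Ke_z+2$. Take $\pi_z=3K$ and use $K\ge1/\varepsilon_0$.

3. *The register is a gate with correct value 1.* All predecessors have correct value 0, so $(\bar z'\lor\bar z)$ can be false only if $e_{z'}=1$. Hence
$$J_z\le-\sigma_t\varepsilon_te_z+\sigma_t\sum_{z'\to z}e_{z'}+s\sigma_t\varepsilon_t^2.$$
Take $\pi_z=\sigma_t\varepsilon_t$.

4. *The register is a gate with correct value 0.* All binary rules owned by $z$ have $\iota_{R,z}\le0$. Some predecessor $z'$ has correct value 1, and its rule has $\iota_{R,z}=-e_z(1-e_{z'})\le-e_z+e_{z'}$. Hence
$$J_z\le\sigma_t\,(-e_z+e_{z'}+\varepsilon_t+s\varepsilon_t^2).$$
Take $\pi_z=\sigma_t$.

**Step 2: Summing over the circuit.** Multiply (2) by $\theta/\varepsilon_t$ and sum over all registers. For a register of level $t<\Delta$, the resulting coefficient of its error is at most
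$$-\theta/\varepsilon_t+s\theta/\varepsilon_{t+1}^2\le0,$$
because $\varepsilon_t=\varepsilon_{t+1}^3$ and $s\varepsilon_{t+1}\le1$. At level $\Delta$, the coefficient is $-1$. The constant terms add up to at most $2s^2\theta=1/600$.

With $\gamma_z=6\sigma\theta/(\varepsilon_t\pi_z)$, we obtain
$$\sum_z\gamma_zJ_z\le\sigma\Big(-6e_o+\frac1{100}\Big). \tag{3}$$
Moreover, $0<\gamma_z\le6\theta$, since $\sigma\le\sigma_t\varepsilon_t^2\le\varepsilon_t\pi_z$.

Let $\psi_0=\sum_z\gamma_ze_z$. For each rule, put $f_R=\sum_z\gamma_z\iota_{R,z}$, with two modifications. For the rule that defines $\Gamma^-$, add $5e_o$. For the rule that defines $\Gamma^+$, add $-(1-e_o)/30$. Each $f_R$ depends only on the registers, and $|f_R|\le6$.

For the respective rules, $\Gamma^-=e_o\,y_R/3$ and $\Gamma^+=(1-e_o)\,y_R/3$. Writing $Q=\sum_{C_i\in L}\gamma_{a_i}e_{a_i}$, we therefore have
$$\mathcal D\psi_0+5\Gamma^--\tfrac1{30}\Gamma^+\le\sum_R\frac{y_Rf_R}{|R|+1}-\frac u2\,Q. \tag{4}$$
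The two modifications add at most $\sigma(6e_o-1/30)$ to $\sum_R\omega_Rf_R$. Thus (3) gives
$$\sum_R\omega_Rf_R-3KQ\le\sigma\Big(\frac1{100}-\frac1{30}\Big). \tag{5}$$

**Step 3: Averaging out the valves.** Let $\psi_1=\frac1{3K}\sum_R\omega_Rf_Ry_R$. The drift of a valve is
$$\mathcal Dy_R=\frac u2-\frac{K_R}2\,y_R-y_R\Big(\frac u2+\frac{[R\text{ is false}]}{|R|+1}\Big),$$
and the last bracket lies in $[0,1]$. At most $3s$ clauses contain a register, so $|\mathcal Df_R|\le36s$. The product rule and the choice of $K_R$ now yield
$$\mathcal D\psi_1\le\frac u{6K}\sum_R\omega_Rf_R-\sum_R\frac{y_Rf_R}{|R|+1}+\frac{14s}K\,Y. \tag{6}$$
We also have $\mathcal DY\le su-KY$.

Put $\psi=\psi_0+\psi_1+15sY/K^2$. Then $|\psi|\le6s\theta+4s/K+30s^2/K^2\le1/2$. Combining (4), (5), and (6) gives
$$\mathcal D\psi+5\Gamma^--\tfrac1{30}\Gamma^+\le\frac u{6K}\Big(\frac\sigma{100}-\frac\sigma{30}+\frac{90s^2}K\Big)-\frac sK\,Y.$$
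Since $90s^2/K\le\sigma/100$, the right-hand side is at most $-\eta(u+Y)$. ∎

### 4.5 The Rejecting Case

**Proposition 7.** *Statement (b) of Theorem 5 holds for all $n$ above an absolute constant.*

*Proof.* We apply Lemma 3 with $d^*=n-4r$, and assume $\bar d\ge4r$ throughout. The function $U$ will be a product of three factors on disjoint sets of variables.

**Step 1: A factor for the engine.** For $0\le k\le n-2r$, put $\bar k=n-k$ and $\varphi(k)=2^{-k}\bar k^{-3}$. This function is convex. For large $n$, the ratios $\varphi(k+1)/\varphi(k)$ in this range lie in $[1/2,3/4]$. More precisely,
$$\frac{\varphi(k-1)}{\varphi(k)}=2-\frac6{\bar k}+O(\bar k^{-2}),\qquad\frac{\varphi(k+1)}{\varphi(k)}=\frac12+\frac3{2\bar k}+O(\bar k^{-2}).$$

For $\max\{d,1\}\le k<n-2r$, define
$$B(k)=\frac{\bar d}3\big(\varphi(k-1)+2\varphi(k+1)-3\varphi(k)\big)+\frac12\big(\varphi(k-1)+\varphi(k+1)-2\varphi(k)\big).$$
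The first bracket equals $\varphi(k)(-3/\bar k+O(\bar k^{-2}))$, which is negative for large $n$. Since $\bar d\ge\bar k\ge2r$, we get for large $n$
$$B(k)\le\varphi(k)\Big(-1+\frac14+O(1/r)\Big)\le-\frac12\varphi(k). \tag{7}$$

Now let
$$V(d,j)=\varphi(d+j)+\varphi(d+2r-1-j).$$
The function $V$ decreases in $d$. By convexity, it is nonincreasing in $j$ for $0\le j\le r$. Also, $V(d,r-1)=V(d,r)$. Switching on $g_{j+1}$ may raise $j$ by more than one, but the new value of $V$ is then still at most $V(d,j+1)$.

We check that the engine clauses contribute at most 0 to $\mathcal DV$.

- *Root clauses.* These are falsified only if $j=0$ and $d\ge1$. Then $d\bar d$ ternary and $d$ binary root clauses are falsified. For the first summand of $V$, we obtain $d\,B(d)\le-d\varphi(d)/2$. For the second, we obtain at most
$$2d\Big(\frac{\bar d}3+\frac12\Big)\varphi(d+2r-1)\le dn\cdot16\cdot4^{-r}\varphi(d)\le16n^{-1/3}d\,\varphi(d).$$
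Here we used $\bar d\ge4r$. The total is negative for large $n$.
- *Ladder clauses containing $\bar g_j$, where $0<j<r$.* Exactly $\bar d$ ternary clauses and one binary clause are falsified. They contribute at most $B(d+j)+B(d+2r-1-j)$, which is negative by (7).
- *The top clause when $j=r$.* It leaves $V$ unchanged.
- *Other falsified clauses containing some $\bar g_i$.* Here $i\ge j+2$. Their flips leave $j$ unchanged and cannot lower $d$.
- *Doubling and feed clauses.* They do not affect $V$.

Outside the engine, only the outputs change $V$. A cancellation multiplies $V$ by at most 2, and a birth multiplies it by at most $3/4$. Therefore
$$\mathcal DV/V\le\kappa-\beta/4. \tag{8}$$

**Step 2: A factor for pending cancellations.** Let $\chi=1+c(2-c')$. There are three cases.

- If $c=0$, then $\chi=1$, $\kappa=0$, and $\mathcal D\chi\le2\Gamma_c$.
- If $c=c'=1$, then $\kappa=0$ and $\mathcal D\chi=-1+1=0$.
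- If $c=1$ and $c'=0$, then $\chi=3$. The variable $c$ has rate $\kappa+1$, and $c'$ has rate $\kappa$. Thus $\mathcal D\chi=-2(\kappa+1)-\kappa\le-3\kappa$.

In all cases,
$$\mathcal D\chi/\chi\le2\Gamma_c-\kappa. \tag{9}$$

**Step 3: A factor for the controller.** Let $\Lambda=2+\psi-b/8$, which lies in $[1,5/2]$. Since $\Gamma_b\le1/3$ and $\bar d\ge3$,
$$\mathcal Db=(1-b)\Gamma_b-\beta-b\ \ge\ \Gamma_b-2\beta. \tag{10}$$

**Final step.** Put $U=n^3V\chi\Lambda$. The product rule and (8)–(10) give
$$\Lambda\,\frac{\mathcal DU}U\le\Lambda\Big(2\Gamma_c-\frac\beta4\Big)+\mathcal D\psi-\frac{\Gamma_b}8+\frac\beta4\le\mathcal D\psi+5\Gamma_c-\frac{\Gamma_b}8.$$
Since $L$ is rejected, $\Gamma^+=\Gamma_b$ and $\Gamma^-=\Gamma_c$. By Proposition 6, the right-hand side is at most 0.

At a solution, $d=j=0$, so $U\ge n^3\varphi(0)=1$. For $d\le d^*$, we have $U\le15n^3\varphi(d)\le n^32^{-d}$. Lemma 3 therefore applies with
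$$\rho_1=n^3(3/4)^n,\qquad\rho_2=n^32^{4r-n}\le16\,n^{17/3}2^{-n}.$$
Both bounds follow for large $n$. None of the conditions on $n$ involved the circuit. ∎

### 4.6 The Accepting Case

**Proposition 8.** *If the circuit accepts $L$, then SRWA solves $F\cup L$ in $O(N+n\nu^{-5})$ expected flips from every initial assignment.*

*Proof.* We build an additive potential for Lemma 2.

**Step 1: A term for the engine.** Let $w_t=\frac\nu2(3/2)^{\ell-t}$ and
$$W=d-\sum_{i=1}^r2i\,g_i-\sum_{t=1}^\ell w_t(h_t+h_t')-\nu u.$$
Falsified engine clauses contribute to $\mathcal DW$ as follows.

| Clause | Contribution |
|---|---|
| root | $-2/3$ (ternary) or $-3/2$ (binary) |
| ladder | $-1/3$ (ternary) or $-1$ (binary) |
| top | $(2r-2w_1)/3\le-1/3$ |
| doubling | $(w_t-2w_{t+1})/3=-w_{t+1}/6$ |
| feed | $(w_\ell-\nu)/2=-\nu/4$ |

Each entry is at most $-\nu/12$. The remaining clauses change $W$ only through births, cancellations, and switching off $u$. The last of these has rate at most $2su$. If $E$ denotes the number of falsified engine clauses, then
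$$\mathcal DW\le-\frac\nu{12}E+\frac\eta2u+\beta-\kappa. \tag{11}$$

**Step 2: Terms for the outputs.** We have $\mathcal Db\le\Gamma_b-\beta$.

Let $\zeta=c(3-2c')$. If $c=0$, then $\mathcal D\zeta\ge\Gamma_c$. If $c=c'=1$, then $\mathcal D\zeta=1\ge\Gamma_c$. If $c=1$ and $c'=0$, then $\mathcal D\zeta=-5\kappa-3$, and $\kappa\ge1/3$ unless $d=0$. Since $\Gamma_c\le1/3$, in all cases
$$\mathcal D\zeta\ge\Gamma_c-15\kappa-4\,[c=1,\ d=0]. \tag{12}$$

**Step 3: A term for the end of the search.** It remains to compensate for the last term of (12). Let $Z$ count the true essential variables other than valves, and put $M=2^{-Z-Y/K}$.

A clause without a negated valve contains the negation of a variable counted by $Z$. If the clause is falsified, flipping this variable doubles $M$. Each of the at most two other flips multiplies $M$ by at least $1/2$. The contribution of the clause is thus nonnegative. In particular, $(\bar c)$ contributes $cM$.

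For a true valve $y_R$, the dummy clauses contribute
$$\frac{K_R}2\,(2^{1/K}-1)\,M\ge M\ln2,$$
while $(\bar y_R\lor R)$ contributes at least $-M/2$. Altogether, $\mathcal DM\ge cM$.

If $d=0$, then $Z\le r+2\ell+4$. Moreover, $Y\le K$ always holds. Hence
$$2^{r+2\ell+5}\,\mathcal DM\ge[c=1,\ d=0]. \tag{13}$$

**Final step.** Put
$$\Phi=W+2b-\frac\zeta{30}+\psi-2^{r+2\ell+5}M.$$
Since $L$ is accepted, $\Gamma^+=\Gamma_c$ and $\Gamma^-=\Gamma_b$. Proposition 6, the bound on $\mathcal Db$, and (11)–(13) give
$$\mathcal D\Phi\le-\frac\nu{12}E-\beta-\frac\kappa2-\frac\eta2u-\eta Y\le-\frac\nu{12}\,(E+su+Y+\beta+\kappa).$$

Mark the flips that switch on an essential variable. The engine clauses cause such flips at rate at most $E$. Valves are switched on at rate at most $su$, and $b$ and $c$ at total rate at most $Y$. The output clauses switch on data variables at rate $\beta$ and $c'$ at rate $\kappa$. By Lemma 2, the expected number of marked flips is at most $(12/\nu)(\max\Phi-\min\Phi)$.

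By the minimality of $\ell$, we have $\sum_tw_t=O(r)$ and $4^\ell\le(3/2)^{4\ell}=O(r^4\nu^{-4})$. As $2^r\le2n^{2/3}$,
$$\max\Phi-\min\Phi=O\big(n+r^2+n^{2/3}r^4\nu^{-4}\big)=O(n\nu^{-4}).$$

At any time, the number of flips that have switched off an essential variable is at most $N$ plus the number of marked flips. Every clause contains a negated essential variable, so each step switches one off with probability at least $1/3$. The expected number of steps is therefore at most $3N+O(n\nu^{-5})$. ∎

### 4.7 Putting Everything Together

*Proof of Theorem 5.* Besides the data, $F$ has $r+2\ell+4$ engine and output variables, at most $s$ registers, at most $2s$ valves, and at most $3K/\sigma$ dummies. We have $\ell=O(\log r+\log(1/\nu))$. Hence $N\le n+\log_2n+P(s)$ for a suitable polynomial $P$, and all clauses can be listed in polynomial time.

Section 4.2 showed that $F$ is satisfiable and that the pool has the required form. After enlarging $P$, statement (a) is Proposition 8. Statement (b) is Proposition 7. ∎

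## 5 Consequences for the Hardness Distribution

Every Boolean function has a circuit. If the function is fixed, then $N\le n+\log_2n+O(1)$. Also, $n/2$ data variables are initially true on average, and each of them must be flipped. Theorem 5 thus gives the following.

**Corollary 9.** *Fix $m$ and any family $\mathcal E$ of subsets of $\{1,\dots,m\}$. There are satisfiable 3-CNF formulas $F$ in arbitrarily many variables $N$, with binary resolvents $C_1,\dots,C_m$, such that $G=F\cup\{C_i: i\in S\}$ satisfies*

- *$H(G)=\Theta(N)$ if $S\in\mathcal E$;*
- *$H(G)=\Omega(2^N/N^7)$ and $H_{\rm res}(G)=\Omega((4/3)^N/N^5)$ if $S\notin\mathcal E$.*

By (1), neither base can be increased. Ternary clauses in $F$ are necessary, since satisfiable 2-CNF formulas have hardness $O(N^2)$ [Pap91]. We call the two kinds of extensions in Corollary 9 *easy* and *hard*.

**Corollary 10.** *Let $I,I'\subseteq(0,1]$ be disjoint nonempty compact sets, and let $\delta>0$. One can choose $m$ and $\mathcal E$ in Corollary 9 so that the following holds for the pool $\{C_1,\dots,C_m\}$. For every chance value $p\in I$, the random extension is easy with probability at least $1-\delta$. For every $p\in I'$, it is hard with probability at least $1-\delta$.*

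*Proof.* Let $\gamma>0$ be the distance between $I$ and $I'$, and take $m\ge1/(\delta\gamma^2)$. Let $\mathcal E$ consist of the sets $S$ for which $|S|/m$ has distance less than $\gamma/2$ from $I$. By Chebyshev's inequality, $|L|/m$ deviates from $p$ by at least $\gamma/2$ with probability at most $1/(m\gamma^2)\le\delta$. ∎

**Corollary 11.** *Fix $\delta\in(0,1)$. Given a satisfiable 3-CNF formula $F$ in $N$ variables and a pool $\mathbb L$ of binary resolvents, it is NP-hard to distinguish the two cases in each of the following pairs. Here $L$ ranges over the subsets of $\mathbb L$, and the expectation refers to $p=1/2$.*

1. *$\min_LH(F\cup L)\le N^2$ versus $\min_LH(F\cup L)\ge2^{(1-\delta)N}$.*
2. *$\mathbb E_L[H(F\cup L)]\ge2^{(1-\delta)N}$ versus $\max_LH(F\cup L)\le N^2$.*

*The second problem remains NP-hard under the promise that $H(F\cup L)\le N^2$ for at least half of all $L$.*

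*Proof.* Let $G$ be a 3-SAT instance in $m$ variables. By including a unit clause on a fresh variable, we may assume that at most half of all assignments satisfy $G$. Both $G$ and its negation have circuits of depth at most 4 and of polynomial size $s$.

Apply Theorem 5 with $n=A\lceil P(s)+s\rceil$, where $A$ is a sufficiently large integer depending only on $\delta$. Then
$$P(s)\,n\le N^2\qquad\text{and}\qquad2^{n-m}/n^6\ge2^{(1-\delta)N}.$$

For the first problem, use the circuit for $G$. Some $L$ is accepted exactly if $G$ is satisfiable.

For the second, use the circuit for the negation of $G$. It accepts at least half of all $L$, and all of them if $G$ is unsatisfiable. If $G$ is satisfiable, a rejected set contributes at least $2^{-m}2^n/n^6$ to the mean. ∎

Using $\delta/2$ in place of $\delta$ gives the inapproximability of the minimum, the maximum, and the mean stated in the abstract.

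The promise also has a consequence for restarts. Restart Alfa with a fresh set $L$ after every $2N^2$ flips. By Markov's inequality, each run succeeds with probability at least $1/4$, so the expected cost is $O(N^2)$. It is therefore NP-hard to tell whether such restarts gain an exponential factor or at most a polynomial one.

## 6 Conclusion

For SRWA on 3-CNF formulas, we have established two limits on general guarantees for adding implied clauses.

1. One binary resolvent can move the runtime between linear and worst-case. A fixed number of resolvents can do so in any pattern.
2. Unless P = NP, no polynomial-time method approximates the endpoints or the mean of the hardness distribution within $2^{(1-\delta)N}$ for all formulas and pools.

Guarantees that explain the regular behavior observed in [LW22] must therefore use properties of the instances or of the pool. It remains open whether arbitrary patterns can be obtained when the pool is the entire width-4 resolution closure. We also leave open the corresponding questions for probSAT and for formulas in which every variable occurs a bounded number of times.
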